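# Landscape of Linear Convolutional Networks: Trading Width for Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide enough fully connected linear networks have no spurious local minima, but linear convolutional networks can have them. We determine how much width removes these minima when the network has skip connections. Our results cover one-dimensional convolutions and graph convolutions with trainable polynomial filters, at any depth $L$.

First, with dense skip connections, one channel more than the smaller of the input and output dimensions suffices for every differentiable convex loss. This is optimal for filters with at least three taps. Second, if skip connections lead only to the output and there are at least two input channels, the required width is $\sqrt L$ up to a logarithmic factor. Without skip connections it can be of order $L$ or more. Third, for the squared loss with full-rank data and almost all labels, skip connections attached to the wider end of the network remove all spurious minima at the smallest width that can fit the data.

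## 1. Introduction

Linear networks are a standard model for studying non-convexity in deep learning. With fully connected layers, every local minimum of the squared loss is global (Baldi & Hornik, 1989; Kawaguchi, 2016). The same holds for any differentiable convex loss once the hidden layers are as wide as the input or the output (Laurent & von Brecht, 2018). In particular, the required width does not depend on depth.

Convolutions behave differently. Addressing a question of Baldi (1989) on locally connected networks, Kohn et al. (2022) showed that linear convolutional networks can have spurious local minima. Their networks have one channel and no skip connections. Practical convolutional and graph networks have many channels, and often connect every layer to the output (Xu et al., 2018) or to all later layers (Huang et al., 2017). We know of no earlier result on the local minima of these linear architectures when their filters are trained. This leaves two questions:

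> *Can skip connections remove the spurious local minima that convolutions create? How much width do they need?*

We answer both for stride-one convolutions in one variable, which include polynomial graph filters. Let $m_x$ and $m_y$ be the numbers of input and output channels, and let $m=\min(m_x,m_y)$. The table lists our results for a fixed filter size.

| Skip connections | Labels | Width that removes spurious minima | Result |
|---|---|---|---|
| None, or identity | all | $\Omega((m-1)L)$ | Proposition 1 |
| Between all layers | all | $m+1$ | Theorem 1 |
| To the output, $m_x\ge2$ | all | $\sqrt{m_xm_yL}$, up to $O(\log L)$ | Theorem 2 |
| To the output, $m_x\le m_y$ | almost all | $m$ | Theorem 3 |

The first row is an elementary baseline, and the other three are our main results. Dense connections restore the depth-independent guarantee of fully connected networks at the cost of one channel. Connections to the output do not restore it in the worst case, but they do for almost all labels.

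Section 2 defines the networks. Section 3 treats arbitrary labels and losses, and Section 4 treats generic labels. Complete proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notation and Background

Let $\mathcal P_s$ be the space of real polynomials in $z$ of degree at most $s$, and let $[n]=\{1,\dots,n\}$. Fix $k\ge1$. A convolutional layer is a matrix $W(z)=\sum_{s=0}^kW^{(s)}z^s$ over $\mathcal P_k$. It acts on a feature matrix $X$, whose rows are channels, by
$$X\mapsto \sum_{s=0}^k W^{(s)}XS^s .$$
If $S$ is a cyclic shift, this is a convolution with $k+1$ taps. If $S$ is a graph Laplacian or adjacency matrix, it is a polynomial graph filter (Defferrard et al., 2016). Composing layers multiplies their polynomial matrices. We write $\overline W=W^{(k)}$ and call it the leading coefficient, even when it vanishes.

The end-to-end filter of an $L$-layer network lies in
$$\mathcal E=\mathcal P_{Lk}^{m_y\times m_x},\qquad N=\dim\mathcal E=m_xm_y(Lk+1).$$
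Predictions are linear in this filter. Hence a differentiable convex loss on predictions defines a differentiable convex function $\ell$ on $\mathcal E$.

We say that the data have *full rank* if the predictions at the labeled positions determine the filter. The squared loss of $P\in\mathcal E$ is then $\|P-Y\|^2$ plus a constant, for a Euclidean norm determined by the inputs. The *target* $Y\in\mathcal E$ is a surjective linear function of the labels.

### 2.2. Problem Setup

**Definition 1 (Linear convolutional network).** Fix a depth $L\ge2$ and a width $c$. Set $c_0=m_x$, $c_L=m_y$, and $c_l=c$ otherwise. Given weights $\theta=(W_{j,i})_{0\le i<j\le L}$ with $W_{j,i}\in\mathcal P_k^{c_j\times c_i}$, define
$$V_0=I,\qquad V_j=\sum_{i<j}W_{j,i}V_i,\qquad \mu(\theta)=V_L .$$
Write $W_j=W_{j,j-1}$ for the main path and $A_i=W_{L,i}$ for the *readouts*.

- A *plain* network trains only the $W_j$.
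- A *multiscale* network trains the $W_j$ and the $A_i$.
- A *dense* network trains all blocks.

Blocks that are not trained are zero.

Identity residual connections replace a square block $W_j$ by $I+W_j$. This only translates the parameters and leaves the landscape unchanged.

Transposing all blocks and reversing the layers exchanges $m_x$ and $m_y$. It preserves the plain and dense architectures. It turns a multiscale network into an *input-injected* network, in which every layer also reads the input.

Multiscale and dense networks represent all of $\mathcal E$ when $c\ge m_x$: let $V_l$ contain the block $z^{lk}I$ and choose the readouts accordingly. Plain networks do so when $c\ge m_x+m_y$, by accumulating these readouts in $m_y$ extra channels.

**Definition 2 (Critical width).** An architecture is *benign* at width $c$ if, for every differentiable convex $\ell$ and every local minimum $\theta$ of $\ell\circ\mu$, the filter $\mu(\theta)$ minimizes $\ell$ over $\mathcal E$. Its *critical width* $c^*$ is the least width from which on it is benign.

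Our lower bounds establish a strong form of failure.

**Definition 3 (Trapping).** An architecture is *trapping* at width $c$ if $\mu$ is onto and, for every Euclidean norm on $\mathcal E$, there is a target $Y$ for which $\|\mu(\theta)-Y\|^2$ has a local minimum of positive value.

A trapping architecture thus has a spurious minimum on every full-rank data set, for some labels that it can fit exactly.

## 3. Landscape Analysis

Define the transfer from layer $i$ to the output by $U_L=I$ and $U_i=\sum_{j>i}U_jW_{j,i}$. Changing one block $W_{j,i}$ by $\delta$ changes $\mu$ by exactly $U_j\delta V_i$.

Let $\theta$ be a local minimum of $\ell\circ\mu$, and let $g$ be the derivative of $\ell$ at $\mu(\theta)$. Nearby parameters with the same filter are also local minima. So $\theta$ has a relatively open neighborhood $F$ in the fiber $\mu^{-1}(\mu(\theta))$ on which
$$g(U_j\,\delta\,V_i)=0\quad\text{for every trained block }(j,i)\text{ and every }\delta\in\mathcal P_k^{c_j\times c_i}.\tag{1}$$
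By convexity, the architecture is benign if (1) forces $g=0$.

This strategy is due to Laurent & von Brecht (2018), who move within $F$ using linearly dependent channels. For convolutions, counting dimensions guarantees such a dependence at layer $l$ only if $c>m_x(lk+1)$. We instead use dependences between *different* layers, which exist as soon as $c>m_x$.

### 3.1. Plain Networks

We begin with the baseline.

**Proposition 1.** *A plain network is trapping whenever*
$$m_x+m_y\le c\le(m-1)\left\lfloor\frac{Lk+1}{k+1}\right\rfloor .$$

In the example, the network ignores one input and one output. Reconnecting either one disturbs the rest of the filter to first order, while the path between them appears only at second order (Appendix A.1).

### 3.2. Dense Networks

Dense connections remove the dependence on depth.

**Theorem 1.** *For a dense network, the following hold.*

*(i) (Sufficiency). It is benign whenever $c\ge m+1$.*

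*(ii) (Necessity). If $k\ge2$ and $L\ge3$, it is trapping at $c=m$. Hence $c^*=m+1$.*

*Proof (Sketch).* If $c>m_x$, some filtered combination of the channels of layer $l$, with a filter of full degree $k$, can be cancelled using earlier layers. Every later layer can read this vanishing combination at no cost. Applying (1) after such a change raises by $k$ the degree up to which $g$ must vanish. For (ii), a real-rootedness constraint persists in the two highest coefficients. See Appendix A.2. ∎

Part (i) makes no assumption on the data or on $S$.

### 3.3. Multiscale Networks

A multiscale network has only linearly many skip connections. Its critical width lies between the previous two.

**Theorem 2.** *For a multiscale network, the following hold.*

*(i) (Sufficiency). It is benign whenever $c\ge m_x+1+\sqrt N\,\lceil\log_2L\rceil$.*

*(ii) (Necessity). It is trapping whenever $2\le m_x\le c$ and*
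$$13\left\lceil\frac{c}{m_x-1}\right\rceil\left\lceil\frac c{m_y}\right\rceil\le L .$$

*Proof (Sketch).* Now only the output can read the vanishing combinations. This suffices if $\overline W_{L-1}\cdots\overline W_2$ has rank above $m_x$. A halving argument finds a point of $F$ where it does. For (ii), we disconnect one input and set one middle layer to zero. A long output filter then detects every entry of that layer separately. See Appendix A.3. ∎

**Order of the threshold.** Part (ii) applies to every width with $\max(m_x,m_y)\le c\le\sqrt{(m_x-1)m_yL/52}$. For fixed $k$, $m_x\ge2$ and large $L$, the two bounds therefore differ by a factor $O(\log L)$, with a constant independent of $m_x$ and $m_y$.

## 4. Generic Labels

The targets in our lower bounds are specially chosen. Once a null set of targets is excluded, multiscale networks need no extra width.

**Theorem 3.** *Consider a multiscale network with $m_x\le m_y$ and $c\ge m_x$, and fix a Euclidean norm on $\mathcal E$. For all $Y$ outside a semialgebraic set of measure zero, every local minimum of $\|\mu(\theta)-Y\|^2$ has value zero. If $m_y\le m_x$, the same holds for input-injected networks with $c\ge m_y$.*

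*Proof (Sketch).* Suppose an open set of targets had spurious minima. Their filters would form a manifold, and nearby networks could leave it only on one side. We use the readouts to show that its normal directions are gradients of coefficients of minors of the filter. Such coefficients are affine in each weight, hence harmonic. One-sidedness then contradicts the maximum principle. See Appendix A.4. ∎

For full-rank data, Theorem 3 applies to almost all labels. In particular, it applies with probability one if the labels carry noise with a density.

**Optimality of the width.** The coefficient of $z^{Lk}$ in $\mu(\theta)$ has rank at most $c$. Below width $m$, almost every target therefore fails to be representable. At width $m$, the network has at most $2m_xm_y(k+1)L\le4N$ parameters, within a constant factor of the dimension of $\mathcal E$.

## 5. Related Work

**Landscape of linear networks.** Fully connected linear networks have been analyzed by Baldi & Hornik (1989), Kawaguchi (2016), Laurent & von Brecht (2018), Zhang (2019) and Trager et al. (2020). They correspond to $k=0$, where the space $\mathcal E$ does not grow with depth. Kohn et al. (2022; 2024) describe single-channel convolutional networks by polynomial factorization and relate their critical points to repeated roots. We use their polynomial viewpoint, and Theorem 1(ii) adapts their repeated-root obstruction to a root at infinity.

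**Skip connections and optimization.** Hardt & Ma (2017) study linear residual networks near the identity. Shamir (2018) and Kawaguchi & Bengio (2019) compare local minima of residual networks with linear predictors. Nguyen et al. (2019) exclude bad valleys when as many neurons as samples connect to the output. Zimmermann et al. (2026) study how skip connections remove spurious minima of shallow networks with planar features.

Closest to our multiscale model, Xu et al. (2021) analyze linear graph networks whose aggregation filter is fixed. They show that the readouts control all scales if products of hidden weights are nondegenerate. Theorem 2(i) also reduces to nondegeneracy of such products, which we establish near every local minimum. With trainable filters the scales overlap, and Theorem 2(ii) shows that the width must then grow with depth.

**Low-rank factorization.** Square-root bounds from counting constraints are familiar in low-rank semidefinite programming (Burer & Monteiro, 2005; Boumal et al., 2016). Lemma 4 below applies such a count recursively over depth. Legat et al. (2023) show that rank two suffices for univariate sums of squares, another case in which one-variable algebra beats the square-root bound.

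## 6. Conclusion

The width that removes the spurious minima of a linear convolutional network depends on its skip connections. It is $m+1$ with dense connections, and of order $\sqrt L$ up to a logarithm with connections to the output. For almost all labels, it is $m$ when the connections attach to the wider end.

These results concern local minima and do not establish convergence of gradient descent. The logarithmic gap in Theorem 2 remains open, as do larger strides and convolutions in several variables.

## A. Proofs

We first introduce notation and three lemmas shared by the proofs.

The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. Let $\mathcal O$ be the ring of real rational functions of degree at most zero, and put $w=1/z$. This is a principal ideal domain whose only maximal ideal is $w\mathcal O$. We use two standard facts.

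- **Smith form.** Multiplying on both sides by matrices invertible over $\mathcal O$ brings any rational matrix to rectangular diagonal form. The diagonal entries are $z^{d_1},z^{d_2},\dots$ with $d_1\ge d_2\ge\cdots$, where $z^{-\infty}=0$.
- **Nakayama's lemma.** If $\Lambda$ is a finitely generated $\mathcal O$-module and $\Lambda=\Lambda'+w\Lambda$ for a submodule $\Lambda'$, then $\Lambda=\Lambda'$.

For $0\le l<L$, define
$$\mathcal F_l=\sum_{i\le l}\mathcal P_k^{1\times c_i}V_i,\qquad \Lambda_l=\sum_{i\le l}z^k\mathcal O^{1\times c_i}V_i .$$
Thus $\mathcal F_l$ consists of the signals that can be read from layers $0,\dots,l$. The module $\Lambda_l$ is free of rank $m_x$. It contains $\mathcal F_l$, and hence the rows of $V_{l+1}$.

**Lemma 1.** *Every polynomial vector in $\Lambda_l$ belongs to $\mathcal F_l$.*

*Proof.* We show by induction that $\Lambda_l=\mathcal F_l+w\mathcal O^{1\times m_x}$. Since $z^k\mathcal O=\mathcal P_k+w\mathcal O$,
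$$\Lambda_l=\mathcal F_l+w\mathcal O^{1\times m_x}+\sum_{1\le i\le l}w\mathcal O^{1\times c}V_i .$$
The last sum is empty for $l=0$. Otherwise it lies in $\Lambda_{l-1}=\mathcal F_{l-1}+w\mathcal O^{1\times m_x}$, which completes the induction. The lemma follows because zero is the only polynomial in $w\mathcal O$. ∎

For $1\le l<L$, a *relation at layer $l$* is a list of rows $x_i\in\mathcal P_k^{1\times c_i}$, $0\le i\le l$, with $\sum_{i\le l}x_iV_i=0$. Given a relation, a layer $j>l$ and a vector $h\in\mathbb R^{c_j}$, consider the change
$$W_{j,i}\ \leftarrow\ W_{j,i}+\varepsilon hx_i\qquad(0\le i\le l).\tag{2}$$
It preserves every $V_i$, so it stays in $F$ for small $\varepsilon$. It changes $U_l$ by $\varepsilon U_jhx_l$. Dense networks allow (2) for every $j>l$, and multiscale networks allow it for $j=L$.

**Lemma 2.** *The leading coefficients $\overline x_l$ of the relations at layer $l$ form a subspace of dimension at least $c-m_x$.*

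*Proof.* By the Smith form, at least $c-m_x$ rows of some matrix invertible over $\mathcal O$ annihilate $V_l$. Their values at infinity are linearly independent.

For such a row $\lambda$, write $z^k\lambda=x_l+\lambda'$ with $x_l\in\mathcal P_k^{1\times c}$ and $\lambda'\in w\mathcal O^{1\times c}$. Then $\overline x_l=\lambda(\infty)$. The polynomial vector $x_lV_l=-\lambda'V_l$ lies in $\Lambda_{l-1}$, and so in $\mathcal F_{l-1}$ by Lemma 1. Hence $x_l$ extends to a relation. ∎

In the lower bounds, primes denote quantities at parameters $\theta'$ near a fixed $\theta$, and $\Delta=\mu(\theta')-\mu(\theta)$. We write $e_i$ for standard basis vectors.

**Lemma 3.** *Suppose that $\mu$ is onto and that a nonzero linear functional $\gamma$ satisfies $\gamma(\Delta)\le C\|\Delta\|^2$ for all $\theta'$ near $\theta$. Then the architecture is trapping.*

*Proof.* The hypothesis holds in every norm, with a suitable $C$. Write $\gamma=\langle G,\cdot\rangle$ and take $Y=\mu(\theta)+\varepsilon G$, where $\varepsilon>0$ and $2\varepsilon C\le1$. Then
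$$\|\mu(\theta')-Y\|^2=\|\Delta\|^2-2\varepsilon\gamma(\Delta)+\varepsilon^2\|G\|^2\ge\varepsilon^2\|G\|^2>0,$$
with equality in the first inequality at $\theta'=\theta$. ∎

We also use that all linear maps near an injective one are uniformly bounded below.

### A.1. Proof of Proposition 1

Consider the vector space of plain networks in which the last column of $W_1$ and the last row of $W_L$ vanish. We seek one for which both maps
$$y\mapsto U_1y\ \text{ on }\mathcal P_k^{c\times1},\qquad x\mapsto xV_{L-1}\ \text{ on }\mathcal P_k^{1\times c}$$
are injective. Each condition is Zariski open, so it suffices to satisfy them separately.

Assign distinct pairs $(i_b,t_b)$ to the channels $b\in[c]$, with $i_b\in[m-1]$ and $0\le t_b<\lfloor(Lk+1)/(k+1)\rfloor$. Then $(k+1)t_b\le(L-1)k$. Monomial filters along separate channels can therefore make column $b$ of $U_1$ equal to $z^{(k+1)t_b}e_{i_b}$. This makes the first map injective. The second condition is symmetric.

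Fix $\theta$ satisfying both conditions. Let $y$ be the last column of $W_1'$ and $x$ the last row of $W_L'$. The last column of $\Delta$ is $U_1'y$, and its last row is $xV_{L-1}'$. So $\|x\|$ and $\|y\|$ are $O(\|\Delta\|)$. The corner entry of $\Delta$ is
$$xW_{L-1}'\cdots W_2'\,y=O(\|\Delta\|^2).$$
Apply Lemma 3 to any coefficient of this entry. ∎

### A.2. Proof of Theorem 1

By transposition, assume $m=m_x\le m_y$.

#### A.2.1. Case (i): Sufficiency

We prove the following statement by induction on $l=1,\dots,L$:
$$g(U_jQ)=0\quad\text{at every point of }F,\text{ for all }j\ge l\text{ and }Q\in\mathcal P_{lk}^{c_j\times m_x}.\tag{3}$$
For $l=1$, this is (1) for the blocks $W_{j,0}$.

Assume (3) for some $l<L$, and fix a point of $F$ and a layer $j>l$. Since $c>m_x$, Lemma 2 gives a relation at layer $l$ in which some entry $p$ of $x_l$ has degree exactly $k$. Apply (3) to $U_l$ before and after the change (2), and subtract. This gives
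$$g(U_jhx_lQ)=0\qquad\text{for all }h\in\mathbb R^{c_j},\ Q\in\mathcal P_{lk}^{c\times m_x}.$$
Thus $g(U_j\,\cdot\,)$ vanishes on all matrices with entries in $p\mathcal P_{lk}$. By (3), it also vanishes on matrices with entries in $\mathcal P_{lk}$. Division by $p$ shows that $p\mathcal P_{lk}+\mathcal P_{lk}=\mathcal P_{(l+1)k}$, so (3) holds for $l+1$.

For $l=L$, statement (3) says that $g=0$. ∎

#### A.2.2. Case (ii): Necessity

Let $c=m$. Choose $\theta$ with all skip blocks zero and
$$W_1=W_2=z^k\operatorname{diag}(w,1,\dots,1),\qquad W_l=z^kI\ \ (2<l<L),\qquad W_L=z^k\begin{pmatrix}I\\0\end{pmatrix}.$$
Every path from input to output, other than the main path, has at most $L-1$ edges. Since $k\ge2$, every $\theta'$ satisfies
$$w^{Lk}\mu(\theta')\equiv(w^kW_L')\cdots(w^kW_1')\pmod{w^2}.$$
Let $f_0+f_1w$ be the determinant of the top $m\times m$ block of this matrix, modulo $w^2$. Then
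$$f_0+f_1w\equiv(u+vw)(\delta_2+u_2w)(\delta_1+u_1w),$$
where the last two factors are the determinants of $w^kW_2'$ and $w^kW_1'$. As $\theta'\to\theta$, we have $u,u_1,u_2\to1$ and $v,\delta_1,\delta_2\to0$. Expanding gives
$$f_0=u\delta_1\delta_2,\qquad f_1=u(u_2\delta_1+u_1\delta_2)+v\delta_1\delta_2 .$$

If $\delta_1\delta_2\le0$, then $f_0\le0$. Otherwise, near $\theta$ we have $|f_1|\ge(|\delta_1|+|\delta_2|)/2\ge\sqrt{\delta_1\delta_2}$. In both cases $f_0\le2f_1^2$.

Let $\gamma(\Delta)$ be the coefficient of $z^{Lk}$ in $\Delta_{11}$. The coefficient of $z^{Lk}$ in the top block of $\mu(\theta)$ is $\operatorname{diag}(0,1,\dots,1)$, so $f_0=\gamma(\Delta)+O(\|\Delta\|^2)$. Also $f_1=O(\|\Delta\|)$, because $f_1$ is a polynomial in the filter that vanishes at $\mu(\theta)$. Hence $\gamma(\Delta)\le C\|\Delta\|^2$, and Lemma 3 applies. ∎

### A.3. Proof of Theorem 2

#### A.3.1. Rank of the leading coefficients

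**Lemma 4.** *There is a point of $F$ at which every product of $n$ consecutive factors of $\overline W_{L-1}\cdots\overline W_2$ has rank at least $c-\sqrt N\lceil\log_2(n+1)\rceil$.*

*Proof.* Choose a point of $F$ that maximizes the sum of the ranks of all such products. Rank is lower semicontinuous, so each of these ranks is constant near this point in $F$.

We use induction on $n$. The empty product is $I$. For $n\ge1$, write the product as $M=M_2\overline W_lM_1$, where $M_1$ and $M_2$ each have at most $\lfloor n/2\rfloor$ factors. Put $r=\operatorname{rank}M$.

The matrices $Z\in\mathbb R^{c\times c}$ with $U_l\,z^kZ\,V_{l-1}=0$ form a subspace of codimension at most $N$. For such $Z$ and small $\varepsilon$, adding $\varepsilon z^kZ$ to $W_l$ keeps the network in $F$. So $M+\varepsilon M_2ZM_1$ has rank $r$, which forces $M_2ZM_1$ to map $\ker M$ into $\operatorname{im}M$.

Now consider the linear map that sends an arbitrary $Z$ to the map $\ker M\to\mathbb R^c/\operatorname{im}M$ induced by $M_2ZM_1$. Since $\ker M_1\subseteq\ker M$ and $\operatorname{im}M\subseteq\operatorname{im}M_2$, its rank is $(\operatorname{rank}M_1-r)(\operatorname{rank}M_2-r)$. It vanishes on the subspace above, so this rank is at most $N$. Therefore
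$$r\ge\min(\operatorname{rank}M_1,\operatorname{rank}M_2)-\sqrt N .$$
The claim follows from $\lceil\log_2(\lfloor n/2\rfloor+1)\rceil=\lceil\log_2(n+1)\rceil-1$. ∎

#### A.3.2. Case (i): Sufficiency

Work at the point given by Lemma 4. By the width assumption, $\overline W_l\cdots\overline W_2$ has rank at least $m_x+1$ for $1\le l<L$.

We show by induction that $g$ vanishes on $\mathcal P_{lk}^{m_y\times m_x}$. For $l=1$, this is (1) for $A_0$. Assume it for some $l<L$. The left kernel of $\overline W_l\cdots\overline W_2$ has dimension less than $c-m_x$. Lemma 2 therefore gives a relation at layer $l$ with $\overline x_l\overline W_l\cdots\overline W_2\ne0$. It follows that the row
$$\rho=\sum_{i=1}^lx_iW_i\cdots W_2$$
has an entry $p$ of degree exactly $lk$.

The change (2) with $j=L$ adds $\varepsilon h\rho$ to $U_1$. Applying (1) to $W_1$ before and after this change gives
$$g(h\rho Q)=0\qquad\text{for all }h\in\mathbb R^{m_y},\ Q\in\mathcal P_k^{c\times m_x}.$$
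So $g$ vanishes on matrices with entries in $p\mathcal P_k+\mathcal P_{lk}=\mathcal P_{(l+1)k}$. This completes the induction, and the case $l=L$ gives $g=0$. ∎

#### A.3.3. Case (ii): Necessity

Put $p=\lceil c/(m_x-1)\rceil$ and $q=\lceil c/m_y\rceil$. Choose two injective labelings of the channels,
$$b\mapsto(j_b,s_b)\in[m_x-1]\times[p],\qquad b\mapsto(i_b,t_b)\in[m_y]\times[q].$$
Set $a=2q+1$ and $n=4q+2p$.

We define $\theta$ as follows. Row $b$ of $W_1$ is $e_{j_b}^\top$, so the last input is ignored. We set $W_n=0$. The readouts $A_a$ and $A_{L-1}$ have column $b$ equal to $e_{i_b}$, and all other readouts vanish. The remaining hidden layers are diagonal with monomial entries, with the following total exponents.

| Layers | Total exponent in channel $b$ |
|---|---|
| $2,\dots,a$ | $(k+1)t_b$ |
| $a+1,\dots,n-1$ | $(k+1)(q-t_b+s_b)$ |
| $n+1,\dots,L-1$ | $nk+(k+1)p(t_b-1)$ |

Each layer can contribute any exponent from $0$ to $k$, and $k+1\le2k$. The first two ranges contain $2q$ and $2(p+q-1)$ layers, which is enough. The third is long enough because
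$$L\ge13pq\ge1+8q+2p+2pq=1+2n+2p(q-1).$$

**Bounding the middle layer.** The map $W\mapsto U_nWV_{n-1}$ sends the entry $W_{bb'}$ to position $(i_b,j_{b'})$ and multiplies it by $z$ raised to the power
$$nk+(k+1)\bigl(q+s_{b'}+p(t_b-1)\bigr).$$
Distinct entries thus occupy disjoint coefficients, all of degree above $nk$. The map is therefore injective, even after discarding all terms of degree at most $nk$.

For nearby networks,
$$\mu(\theta')=\sum_{l<n}A_l'V_l'+U_n'W_n'V_{n-1}' .$$
Both the first sum and $\mu(\theta)$ have degree at most $nk$. Hence $\|W_n'\|=O(\|\Delta\|)$.

**Bounding the ignored input.** Column $b$ of $U_1$ is $z^{(k+1)t_b}e_{i_b}$. So $y\mapsto U_1y$ is injective on $\mathcal P_k^{c\times1}$, even after discarding all terms of degree at most $k$. Let $y=W_1'e_{m_x}$. Since $\Delta e_{m_x}=A_0'e_{m_x}+U_1'y$, we get $\|y\|=O(\|\Delta\|)$.

The coefficient of $z^{Lk}$ in $\Delta e_{m_x}$ comes only from the main path, which passes through both $y$ and $W_n'$. It is therefore $O(\|\Delta\|^2)$. Apply Lemma 3 to one entry of this coefficient. ∎

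### A.4. Proof of Theorem 3

By transposition, it suffices to treat multiscale networks. We first describe the minors of a filter (A.4.1). Assuming that the theorem fails, we construct a manifold of spurious filters (A.4.2), identify its tangent space (A.4.3 and A.4.4), and derive a contradiction (A.4.5).

#### A.4.1. Minors of the filter

For $P\in\mathcal E$, let $D_i(P)$ be the largest degree of an $i\times i$ minor of $P$. Let $\mathcal Q_P$ be the real span of the functions
$$P'\mapsto\text{the coefficient of }z^s\text{ in a fixed }i\times i\text{ minor of }P',\qquad i\in[m_x],\ s>D_i(P).$$
Also define
$$\mathcal M_P=\mathcal O^{m_y\times m_y}P+P\,\mathcal O^{m_x\times m_x},\qquad\mathcal T_P=\mathcal M_P\cap\mathcal E .$$

**Lemma 5.** *The following hold.*

*(a) For $f\in\mathcal Q_P$, the function $f\circ\mu$ is affine in each scalar weight.*

*(b) The common kernel of the derivatives $df(P)$, $f\in\mathcal Q_P$, is $\mathcal T_P$.*

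*(c) If a row $v$ satisfies $hv\in\mathcal M_P$ for all $h\in\mathbb R^{m_y}$, then $v\in\mathcal O^{1\times m_y}P$.*

*Proof.* (a) Changing one scalar weight by $t$ adds to the filter $t$ times a polynomial matrix of rank at most one. Every minor is therefore affine in $t$.

(b) A filter $\xi$ lies in the common kernel exactly when, for each $i$, the derivative at $t=0$ of every $i\times i$ minor of $P+t\xi$ has degree at most $D_i(P)$. We show that a rational matrix $\xi$ has this property if and only if $\xi\in\mathcal M_P$.

Suppose $\xi=BP+PG$ with $B,G$ over $\mathcal O$. Then $\xi$ is the velocity of the curve $(I+tB)P(I+tG)$ at $t=0$, and the property follows from the Cauchy–Binet formula.

For the converse, Cauchy–Binet lets us assume that $P$ is in Smith form, with diagonal entries $z^{d_i}$ and $D_i=d_1+\dots+d_i$. Suppose $d_1,\dots,d_{i-1}$ are finite, and let $p,q\ge i$. The minor with rows $\{1,\dots,i-1,p\}$ and columns $\{1,\dots,i-1,q\}$ has derivative
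$$z^{D_{i-1}}\Bigl(\xi_{pq}+P_{pq}\sum_{j<i}z^{-d_j}\xi_{jj}\Bigr),\qquad D_0=0 .$$
Induction on $i$ gives $\deg\xi_{pq}\le d_i$ for all $p,q\ge i$. If $d_i=-\infty$, all these entries vanish and the induction ends. Thus
$$\deg\xi_{pq}\le d_{\min(p,q)}\quad\text{for all }p,q.\tag{4}$$
For $P$ in Smith form, (4) is precisely the condition $\xi\in\mathcal M_P$.

(c) Since $\mathcal M_P$ is an $\mathcal O$-module, the hypothesis extends to all $h\in\mathcal O^{m_y}$. We may therefore again assume Smith form. Take $h=e_{m_y}$. Because $m_y\ge m_x$, (4) gives $\deg v_q\le d_q$ for every $q$, as required. ∎

#### A.4.2. A manifold of spurious filters

We use the following standard facts (van den Dries, 1998).

- Sets defined by first-order formulas over the ordered field of reals are semialgebraic.
- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic family of nonempty sets admits a semialgebraic selection.
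- A semialgebraic map on an open set is $C^2$ on a dense open subset.

The targets that admit a local minimum of positive value form a semialgebraic set. Suppose that it has positive measure. On a nonempty open set $\Omega$ of targets, select such a minimum $\theta(Y)$, together with the radius of a ball around it on which it is minimal. Write $P(Y)=\mu(\theta(Y))$.

After shrinking $\Omega$, both selections are $C^2$, all $D_i(P(Y))$ are constant, and $dP(Y)$ has constant rank. Fix $Y_0\in\Omega$ and write
$$\theta=\theta(Y_0),\qquad P=P(Y_0),\qquad R=Y_0-P\ne0 .$$
Shrink $\Omega$ further around $Y_0$. By the constant rank theorem, we may assume that $\Sigma=P(\Omega)$ is an embedded $C^2$ submanifold. By continuity, we may assume that one open ball $\mathcal B$ around $\theta$ lies inside all the selected balls. Then
$$\|P(Y)-Y\|\le\|\mu(\theta')-Y\|\qquad\text{for all }Y\in\Omega,\ \theta'\in\mathcal B.\tag{5}$$

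By stationarity, $Y-P(Y)$ is orthogonal to $\operatorname{im}d\mu(\theta(Y))$, which contains $T_{P(Y)}\Sigma$. So
$$Y\mapsto\bigl(P(Y),\,Y-P(Y)\bigr)\tag{6}$$
maps $\Omega$ into the normal bundle of $\Sigma$. This is a continuous injection between manifolds of dimension $N$. By invariance of domain, its image is a neighborhood of $(P,R)$.

In particular, $P(P+R')=P$ for every normal vector $R'$ at $P$ that is near $R$. By (5), every $\theta'\in\mathcal B$ with $\mu(\theta')=P$ is a local minimum for all the targets $P+R'$. These vectors $R'$ span the normal space. Moreover, every function in $\mathcal Q_P$ vanishes on $\Sigma$. With Lemma 5(b), we obtain
$$\operatorname{im}d\mu(\theta')\subseteq T_P\Sigma\subseteq\mathcal T_P\qquad\text{whenever }\theta'\in\mathcal B\text{ and }\mu(\theta')=P.\tag{7}$$

#### A.4.3. The last hidden layer has full column rank

Work at $\theta$, and let $\Lambda=\Lambda_{L-1}$. This module contains the rows of $P$. We claim that the rows of $z^kV_{l-1}$ lie in $w\Lambda$ for every $1\le l<L$.

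Suppose first that the rows of $V_l$ span the $m_x$-dimensional real space $\Lambda_{l-1}/w\Lambda_{l-1}$. By Nakayama's lemma, they generate $\Lambda_{l-1}$. Hence $\Lambda_{l-1}\subseteq w^k\Lambda\subseteq w\Lambda$, and the claim holds.

Suppose instead that they do not span it. Since $c\ge m_x$, there is a nonzero constant row $x$ with $xV_l\in w\Lambda_{l-1}$. By Lemma 1, $zxV_l\in\mathcal F_{l-1}$. So there is a relation at layer $l$ with $x_l=zx$.

Apply (7) to variations of $W_l$ before and after the change (2) with $j=L$, and subtract. We get
$$h\,zx\,\delta\,V_{l-1}\in\mathcal T_P\qquad\text{for all }h\in\mathbb R^{m_y},\ \delta\in\mathcal P_k^{c\times c_{l-1}} .$$
By Lemma 5(c), the rows of $z^{k+1}V_{l-1}$ lie in $\mathcal O^{1\times m_y}P\subseteq\Lambda$. This proves the claim.

The claim gives $\Lambda=z^k\mathcal O^{1\times c}V_{L-1}+w\Lambda$. By Nakayama's lemma, the rows of $z^kV_{L-1}$ generate $\Lambda$. Therefore $V_{L-1}$ has rank $m_x$ over $\mathbb R(z)$, and it has a rational left inverse $J$.

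#### A.4.4. Identifying the tangent space

We show that $\mathcal T_P\subseteq\operatorname{im}d\mu(\theta)$, using the additive form of Birkhoff factorization. Let $\xi=BP+PG\in\mathcal E$, with $B,G$ over $\mathcal O$. For $0\le l<L$, define
$$G_l=V_l\,G\,J\,W_{L-1}\cdots W_{l+1}.$$
Then $G_0=G$, and $G_lW_l=W_lG_{l-1}$ for $l\ge1$.

Split $G_l=G_l^++G_l^-$, where $G_l^+$ is polynomial without constant term and $G_l^-$ has entries in $\mathcal O$. In particular, $G_0^-=G$. For $1\le l<L$, set
$$\dot W_l=W_lG_{l-1}^--G_l^-W_l=G_l^+W_l-W_lG_{l-1}^+ .$$
The first expression has degree at most $k$, and the second is polynomial. So $\dot W_l$ is an admissible variation of $W_l$.

With the readouts held fixed, these variations telescope to
$$\dot V_l=V_lG-G_l^-V_l,\qquad \dot\mu=PG-\sum_{l<L}A_lG_l^-V_l .$$
The difference
$$\xi-\dot\mu=BP+\sum_{l<L}A_lG_l^-V_l$$
is polynomial and has its rows in $\Lambda$. By Lemma 1, its rows lie in $\mathcal F_{L-1}$, so a variation of the readouts produces it. Thus $\xi\in\operatorname{im}d\mu(\theta)$.

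Together with (7), this gives $T_P\Sigma=\mathcal T_P$.

#### A.4.5. Completing the proof by the maximum principle

The vector $R$ is orthogonal to $T_P\Sigma=\mathcal T_P$. By Lemma 5(b), some $f\in\mathcal Q_P$ has $df(P)=\langle R,\cdot\rangle$. This function vanishes on $\Sigma$. We show that $f(\mu(\theta'))\le0$ for all $\theta'$ near $\theta$.

For such $\theta'$, let $P'$ be a nearest point of $\Sigma$ to $\mu(\theta')$, and put $\nu=\mu(\theta')-P'$. Then $\nu$ is normal to $\Sigma$ at $P'$. As $\theta'\to\theta$, we have $P'\to P$ and $\nu\to0$. If $\nu=0$, then $f(\mu(\theta'))=0$, so assume $\nu\ne0$.

Let $R'$ be the projection of $R$ onto the normal space at $P'$. Fix a small $\eta>0$. For all $\theta'$ close enough to $\theta$, the pair $(P',\,R'+\eta\nu/\|\nu\|)$ lies in the image of (6). Applying (5) to the corresponding target gives
$$2\bigl\langle R'+\eta\nu/\|\nu\|,\ \nu\bigr\rangle\le\|\nu\|^2 .$$
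Since $\langle R',\nu\rangle=\langle R,\nu\rangle$, it follows that
$$f(\mu(\theta'))=f(P'+\nu)-f(P')=\langle R,\nu\rangle+o(\|\nu\|)\le-\eta\|\nu\|+o(\|\nu\|)<0 .$$

Thus $f\circ\mu$ has a local maximum of value zero at $\theta$. By Lemma 5(a), it is a harmonic polynomial. The maximum principle makes it zero near $\theta$, and hence everywhere. Since $c\ge m_x$, the map $\mu$ is onto, so $f=0$ on $\mathcal E$. This contradicts $df(P)=\langle R,\cdot\rangle\ne0$. ∎
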